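# CONES ON WHICH NO BARRIER OF POLYNOMIAL PARAMETER GUARANTEES LONG PREDICTOR STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For self-scaled cones, Nesterov and Todd bounded the predictor step of a primal-dual path-following method from below by a constant times the square root of the maximal feasible step. We determine how much of this estimate survives for general $n$-dimensional cones when any barrier of polynomial parameter may be used. We construct explicit small perturbations of the second-order cone with the following property. For every logarithmically homogeneous self-concordant barrier with parameter at most $\exp((\ln n)^{6/5})$, there are a problem and a point of its central path at which the predictor step, within a functional neighborhood of fixed size, is at most $n^{-1/4+o(1)}$ times the square root of the maximal feasible step. It is also at most a fraction $n^{-1/2+o(1)}$ of that step. Both exponents are best possible. The results are asymptotic in $n$ and concern a single step.

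**Key words.** Convex programming, interior-point algorithms, self-concordant barrier, self-scaled cone, affine-scaling direction, lower bounds.

**AMS subject classifications.** 90C25, 90C51, 65Y20

## 1. Introduction.

This paper studies whether the long predictor steps available for self-scaled cones can be obtained for other cones by a good choice of barrier.

A predictor step starts at or near the primal-dual central path and follows the affine-scaling direction until a proximity measure exceeds a threshold. Let $\bar\alpha$ be its length in the local norm. Let $\bar\alpha^*$ be the largest length for which the primal and dual points remain feasible, both forward and backward. For an arbitrary barrier with parameter $\nu$, self-concordance [NN94, Ne96] gives only $\bar\alpha=\Omega(1)$, while $\bar\alpha^*$ can be of order $\sqrt\nu$. For self-scaled barriers, Nesterov and Todd [NT98, Section 7] proved that

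$$\bar\alpha=\Omega\big(\sqrt{\bar\alpha^*}\big),\qquad \bar\alpha=\Omega\big(\nu^{-1/4}\bar\alpha^*\big),\tag{1.1}$$

unless the step already reduces the duality gap tenfold.

Several parts of their theory have since been extended. Güler [Gu97] obtained long-step Hessian estimates for hyperbolic barriers. For the class of barriers with negative curvature, Nesterov and Tunçel [NTu16] related predictor steps to the distance to the boundary. Dahl, Tunçel and Vandenberghe [DTV25] carried the bound $4/3$ on the complexity measure of primal-dual scalings over to this class. On the negative side, there are lower bounds on iteration counts, such as [TY96] and, for all self-concordant barriers, [AGV22]. These concern linear programming, where (1.1) holds for the standard barrier. We know of no earlier result excluding (1.1) for all barriers of moderate parameter on some cone.

The difficulty is that $\bar\alpha^*$ involves both cones. A barrier whose Hessian varies rapidly can still satisfy (1.1), provided the dual point approaches its boundary whenever this happens. Indeed, at central points (1.1) holds as soon as *either* the barrier *or* its conjugate has negative curvature (Proposition 3.2).

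Our main result (Theorem 6.1 and Corollary 6.2) gives, for all large $n$, an $n$-dimensional cone on which every barrier with $\nu\le\exp((\ln n)^{6/5})$ has

$$\bar\alpha\le n^{-1/4+o(1)}\sqrt{\bar\alpha^*},\qquad \bar\alpha\le n^{-1/2+o(1)}\,\bar\alpha^*$$

at some central point of some problem. Here the threshold for the functional proximity measure is any fixed constant. Every cone has a barrier attaining the reverse inequalities with $n^{o(1)}$ replaced by a constant. Thus, in the worst case, no barrier of polynomial parameter improves the exponents given by self-concordance alone. This happens on cones that tend to the second-order cone.

Sections 2 and 3 fix the notation and translate (1.1) into a smoothness property of the gradient map. Section 4 expresses this property in coordinates that treat the primal and dual points alike. Section 5 constructs the cone, whose boundary oscillates on several scales. We show that smoothness forces the primal or the dual point closer to its boundary at each successive scale. In Section 6 this leads to a contradiction.

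Our coordinates are a form of Minty's parametrization of a monotone graph [Mi62]. The construction was suggested by the theorem of Nemirovskii and Semenov [NS73] that, in Hilbert space, functions with Lipschitz gradient cannot always be uniformly approximated by smoother ones.

Throughout, $C$ denotes positive absolute constants whose value may change from line to line.

## 2. Problem Formulation and Notation.

Let $K\subset E$ be a closed pointed convex cone with nonempty interior, and $K^*$ its dual. We consider strictly feasible pairs

$$\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\}.$$

The multiplier $y$ plays no further role, and we will reuse the letter.

A *barrier* is a $\nu$-logarithmically homogeneous self-concordant barrier $F$ for $K$. Its conjugate $F_*(s):=\max_x\{-\langle s,x\rangle-F(x)\}$ is such a barrier for $K^*$. We write $\|\cdot\|_x$ for the norm defined by $F''(x)$ and for its dual, and set

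$$|v|_x:=\min\{\beta\ge0:\beta x\pm v\in K\}.$$

The norms $\|\cdot\|_s$ and $|\cdot|_s$ are defined in the same way from $F_*$ and $K^*$. We also need

$$[v]_x:=\max\{|v|_x,\ |F''(x)v|_{-F'(x)}\},\qquad \mathcal D(x,s):=F(x)+F_*(s)+\langle s,x\rangle\ge0 .$$

We use the following standard facts ([NN94, Chapter 2], [Ne04, Chapter 4]). If $s=-F'(x)$, then $s\in\operatorname{int}K^*$ and

$$F''(x)x=s,\quad \langle s,x\rangle=\nu,\quad F_*'(s)=-x,\quad F_*''(s)=F''(x)^{-1}.$$

Further, $|F'''(x)[v_1,v_2,v_3]|\le2\|v_1\|_x\|v_2\|_x\|v_3\|_x$, and

$$|v|_x\le\|v\|_x\ \ (v\in E),\qquad \|v\|_x\le\langle -F'(x),v\rangle\ \ (v\in K),\tag{2.1}$$

$$\|F'(x+v)-F'(x)-F''(x)v\|_{x+v}\le\frac{\|v\|_x^2}{(1-\|v\|_x)^2}\quad(\|v\|_x<1).\tag{2.2}$$

Finally, any $s$ with $\|s+F'(x)\|_x\le1/2$ lies in $\operatorname{int}K^*$ and satisfies

$$\mathcal D(x,s)\le\|s+F'(x)\|_x^2.\tag{2.3}$$

A feasible pair is *central* if $s=-\mu F'(x)$ with $\mu>0$. Rescaling $c$ does not affect the quantities below, so we take $\mu=1$. At such a pair, $x$ is a scaling point for any barrier, and the *affine-scaling direction* of [NT98] is given by

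$$F''(x)p_x+p_s=s,\qquad Ap_x=0,\qquad p_s\in\operatorname{range}A^*.$$

It is tangent to the central path. The *functional proximity measure* is

$$\gamma_F(x,s):=F(x)+F_*(s)+\nu\ln(\langle s,x\rangle/\nu)+\nu .$$

**Definition 2.1.** Fix $\Delta>0$ and a central pair. The *predictor step* $\alpha$ is the supremum of the steps $a$ such that the segment from $(x,s)$ to $(x-ap_x,s-ap_s)$ is strictly feasible and satisfies $\gamma_F\le\Delta$ throughout. Put

$$\eta:=\max\{\|p_x\|_x,\|p_s\|_s\},\quad \sigma:=\max\{|p_x|_x,|p_s|_s\},\quad \bar\alpha:=\alpha\eta,\quad \bar\alpha^*:=\eta/\sigma .$$

We say that $F$ satisfies the *square-root estimate with constant $\omega$* if $\bar\alpha\ge\omega\sqrt{\bar\alpha^*}$ at every central pair of every problem over $K$.

This is the normalization of [NT98, Section 7]. For self-scaled barriers, the steps with $\gamma_F\le\Delta$ form an interval by [NT98, Theorem 5.3], so $\alpha$ is the step used there.

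## 3. The predictor step for a general barrier.

**Lemma 3.1.** *At a central pair, $h:=2p_x-x$ satisfies*

$$\|h\|_x^2=\nu,\qquad \sqrt{\nu/2}\le\eta\le\sqrt\nu,\qquad 1\le\sigma\le[h]_x\le3\sigma .$$

*For a strictly feasible step $a\ge0$ and $\tau:=a/(2-a)\in[a/2,a]$,*

$$\gamma_F(x-ap_x,s-ap_s)=\mathcal D\big(x-\tau h,\ s+\tau F''(x)h\big)+\nu\big(\tau^2+\ln(1-\tau^2)\big).\tag{3.1}$$

*Every $x\in\operatorname{int}K$ and every $h\ne\pm x$ with $\|h\|_x^2=\nu$ arise from some problem.*

*Proof.* We have $p_x=(x+h)/2$ and $p_s=F''(x)(x-h)/2$. Hence $\langle p_s,p_x\rangle=0$ is equivalent to $\|h\|_x^2=\nu$, and it gives $\|p_x\|_x^2+\|p_s\|_s^2=\nu$. Since $\langle s-p_s,x-p_x\rangle=0$, the step $a=1$ is not strictly feasible, so $\sigma\ge1$. The triangle inequality gives $2\sigma-1\le[h]_x\le2\sigma+1$.

The new pair is $1-a/2$ times $(x-\tau h,s+\tau F''(x)h)$, and the latter pair has scalar product $\nu(1-\tau^2)$. As $\gamma_F$ is homogeneous of degree zero, (3.1) follows.

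For the last assertion, take $\ker A=\mathbb R(x+h)$, $b=Ax$ and $c=-F'(x)$. ∎

Recall that $F$ has *negative curvature* if $F'''(x)[v]\preceq0$ for all $v\in K$. In that case ([Gu97], [DTV25, Proposition 3.2])

$$(1+|v|_x)^{-2}F''(x)\preceq F''(x+v)\preceq(1-|v|_x)^{-2}F''(x)\qquad(|v|_x<1).\tag{3.2}$$

**Proposition 3.2.** *There is $c_\Delta>0$, depending only on $\Delta$, such that:*

*a) For every barrier and central pair, $\bar\alpha\ge c_\Delta$ and $\bar\alpha^*\le\sqrt\nu$.*

*b) If $F$ or $F_*$ has negative curvature, then $F$ satisfies the square-root estimate with constant $c_\Delta$.*

*Proof.* Put $v=-\tau h$ and note that the last term of (3.1) is nonpositive. By (2.2) and (2.3), $\gamma_F\le4\|v\|_x^4$ when $\|v\|_x\le1/4$. With Lemma 3.1 this gives a).

For b), by symmetry let $F$ have negative curvature. Integrating (3.2) bounds the left side of (2.2) by $C|v|_x\|v\|_x$ when $|v|_x\le1/2$. Also $|v|_x^2\le|v|_x\|v\|_x\le3\tau^2\sqrt\nu\,\sigma$. So $\gamma_F\le\Delta$ as long as $\tau^2\sqrt\nu\,\sigma$ is below a constant depending on $\Delta$. Thus $\bar\alpha^2/\bar\alpha^*=\alpha^2\eta\sigma$ is bounded below. ∎

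We will use the square-root estimate only through the next statement.

**Lemma 3.3.** *Let $F$ satisfy the square-root estimate with constant $\omega\le1$, and let $s=-F'(x)$. If $v$ is not a multiple of $x$ and $\|v\|_x[v]_x\le\omega^2/4$, then*

$$\mathcal D(x+v,\ s-F''(x)v)\le\Delta+1 .$$

*Proof.* Write $v=-\tau h$ with $\tau>0$ and $\|h\|_x^2=\nu$, and take the problem given by Lemma 3.1. There

$$\alpha^2\ge\frac{\omega^2}{\eta\sigma}\ge\frac{\omega^2}{\sqrt\nu\,[h]_x}\ge4\tau^2 .$$

Hence the step corresponding to $\tau$ is smaller than $\alpha$, and (3.1) is at most $\Delta$. Since $\tau^2\le1/(4\sqrt\nu)$, the last term of (3.1) is at least $-\nu\tau^4\ge-1$. ∎

## 4. Cones over strongly convex epigraphs.

Let $\phi$ be a smooth function on $\mathbb R^{n-2}$ with $\frac1{100}I\preceq\phi''\preceq100I$. Its Legendre transform $\phi^*$ satisfies the same bounds. Define

$$K_\phi:=\operatorname{cl}\operatorname{cone}\{(1,t,z):t\ge\phi(z)\}\subset\mathbb R^n .$$

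For quadratic $\phi$ this is a linear image of the second-order cone. Under the pairing

$$\langle(s_0,t^*,z^*),(x_0,t,z)\rangle:=s_0t+t^*x_0-z^Tz^*$$

we have $K_\phi^*=K_{\phi^*}$. In this section $F$ is any barrier for $K_\phi$. Norms without subscripts are Euclidean or spectral.

### 4.1. Symmetric coordinates.

For $u=(w,y)\in(0,\infty)\times\mathbb R^{n-2}$, consider

$$P_u(t,z):=F(1,t,z)/w+t+\tfrac12\|z\|^2-y^Tz .$$

Up to a constant, $wP_u$ dominates $F+\langle s,\cdot\rangle$ with $s=w(1,\phi^*(y)+1,y)\in\operatorname{int}K_\phi^*$. So $P_u$ has compact level sets. It has a unique minimizer $(t(u),z(u))$, which is of class $C^2$ in $u$ by the implicit function theorem. With $x=(1,t,z)$, the optimality condition reads

$$-F'(x)=w(1,t^*,z^*),\qquad z+z^*=y .\tag{4.1}$$

Then also $-F_*'(1,t^*,z^*)=w(1,t,z)$. Thus passing from $F$ to $F_*$ keeps $u$ and exchanges starred and unstarred quantities.

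Define the two *slacks* and two auxiliary quantities by

$$\delta:=t-\phi(z),\qquad \delta^*:=t^*-\phi^*(z^*),$$

$$G(z,z^*):=\phi(z)+\phi^*(z^*)-z^Tz^*,\qquad \zeta:=z^*-\phi'(z).$$

The function $G$ is at least $\|\zeta\|^2/200$. Its gradient has norm at most $C\|\zeta\|$, and its Hessian has norm at most $C$. From $\langle -F'(x),x\rangle=\nu$, and from (2.1) with $v=(0,1,0)$ in both cones, we get

$$\delta+\delta^*+G=\nu/w,\qquad \delta\ge1/w,\qquad\delta^*\ge1/w .\tag{4.2}$$

Let $\nabla$ denote differentiation in $y$ at fixed $w$, and put $H(u):=\nabla z(u)$. Let $h(\xi)$ be the derivative of $x$ when $y$ moves in direction $\xi$. We identify it with its $(t,z)$-part. If $M$ is the Hessian of $P_u$ at the minimizer, then $Mh(\xi)=(0,\xi)$. Therefore $H$ is symmetric and

$$\xi^TH\xi=\langle Mh(\xi),h(\xi)\rangle=\|h(\xi)\|_x^2/w+\|H\xi\|^2 .\tag{4.3}$$

In particular,

$$0\preceq H^2\preceq H\preceq I,\qquad \|h(\xi)\|_x\le\sqrt w\,\|\xi\| .\tag{4.4}$$

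Differentiating once more gives $\xi_3^T(\nabla H[\xi_1])\xi_2=-F'''(x)[h(\xi_1),h(\xi_2),h(\xi_3)]/w$. So $H$ is $3$-Lipschitz in $y$ when $w\le2$.

Finally, set

$$\Gamma(u):=\frac{\|\nabla\delta\|}{\delta}+\frac{\|\nabla\delta^*\|}{\delta^*}+\frac1{\sqrt\delta}+\frac1{\sqrt{\delta^*}} .$$

For $\beta=20\Gamma\|\xi\|$, the points $x\pm h(\xi)/\beta$ have slack at least

$$\delta-\|\nabla\delta\|\,\|\xi\|/\beta-50\|\xi\|^2/\beta^2>0 .$$

By (4.1), $-F''(x)h(\xi)$ is the derivative of $w(1,t^*,z^*)$, so the same computation applies in the dual cone. Hence

$$[h(\xi)]_x\le20\,\Gamma(u)\|\xi\| .\tag{4.5}$$

### 4.2. Long steps make $H$ vary slowly.

**Lemma 4.1.** *Let $F$ satisfy the square-root estimate with constant $\omega\le1$. Let $u(\tau)=(w,y(\tau))$, $0\le\tau\le T$, be a curve with fixed $w\in[1,2]$ and speed at most $2$. Suppose that, for some $\varepsilon\le1$,*

$$T\,\Gamma(u(0))\le\varepsilon\omega^2,\qquad\int_0^T\Gamma(u(\tau))\,d\tau\le\varepsilon\omega^2 .$$

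*Then*

$$\frac1T\int_0^T\|H(u(\tau))-H(u(0))\|\,d\tau\le C\sqrt{\Delta+1}\ \varepsilon^{1/3}.$$

*Proof.* Put $\Delta_1:=\sqrt{2(\Delta+1)}$ and $\rho(u):=\omega/(11\sqrt{\Gamma(u)})$. We first show that

$$\|z(w,y+\xi)-z(u)-H(u)\xi\|\le\Delta_1\qquad\text{for }\|\xi\|\le\rho(u).\tag{4.6}$$

Let $\xi\ne0$. By (4.4) and (4.5), Lemma 3.3 applies to $v=h(\xi)$. Let $s':=-F'(x)-F''(x)v$. Its first component is $w$ and its last is $w(z^*+\xi-H\xi)$. Hence

$$P_{(w,y+\xi)}(t',z')=\mathcal D((1,t',z'),s')/w+\tfrac12\|z'-z-H\xi\|^2+\text{const}.$$

Comparing the minimizer with the point $x+v$ gives (4.6).

Now let $u,u'$ have the same $w$, and suppose $\|y-y'\|\le\frac12\max\{\rho(u),\rho(u')\}$. The two balls in (4.6) then share a ball of half the smaller radius. On it the two affine approximations differ by at most $2\Delta_1$. Thus

$$\|H(u)-H(u')\|\le4\Delta_1\max\{1/\rho(u),1/\rho(u')\}.\tag{4.7}$$

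Starting from the left, cut $[0,T]$ into intervals $J$ with $|J|\int_J\Gamma=(\omega/88)^2$, allowing "$\le$" for the last one. Let $\tau_J$ minimize $\Gamma$ on $J$, so that $\rho(u(\tau_J))\ge8|J|$. Then (4.7) applies to $\tau_J$ and any point of $J$. It also applies to $\tau_J$ and $\tau_{J'}$ for adjacent intervals.

Over the intervals other than the last, we have $\sum1/|J|\le88^2\varepsilon$. Chaining from $0$ to $\tau$, and using $\rho(u(\tau_J))\ge\rho(u(\tau))$ for $\tau\in J$, we obtain

$$\|H(u(\tau))-H(u(0))\|\le C\Delta_1\big(\varepsilon+1/\rho(u(0))+1/\rho(u(\tau))\big).$$

By Jensen's inequality, the mean of the right side is at most $C\Delta_1(\varepsilon+\sqrt{\varepsilon/T})$. This suffices if $T\ge\varepsilon^{1/3}$. Otherwise the Lipschitz bound $\|H(u(\tau))-H(u(0))\|\le6T$ suffices. ∎

### 4.3. Pushing toward the boundary.

For $0\le\kappa\le1/2$, the *primal push* is the map

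$$\Pi_\kappa(w,y):=\big(w/(1-\kappa),\ y-\kappa\zeta(w,y)\big).$$

The *dual push* is the same map for $F_*$. The Jacobian of $y\mapsto y-\kappa\zeta$ is

$$(1-\kappa)I+\kappa(I+\phi''(z))H=I+O(\kappa).\tag{4.8}$$

With $z=z(u)$, direct computation gives $P_{\Pi_\kappa u}=(1-\kappa)P_u+\kappa\Lambda_u+\text{const}$, where

$$\Lambda_u(t',z'):=t'-\phi(z)-\phi'(z)^T(z'-z)+\tfrac12\|z'-z\|^2 .$$

A superscript $+$ will denote values at $\Pi_\kappa u$. Put $\ell_\kappa(u):=\Lambda_u(t^+,z^+)$.

**Lemma 4.2.** *a) We have $\delta^++\frac12\|z^+-z\|^2\le\ell_\kappa(u)\le\delta(u)$.*

*b) Fix $\lambda>0$ and $R\ge1$. Define*

$$\Theta_\kappa(u):=\Gamma^++\|\nabla\ell_\kappa(u)\|/\lambda$$

*if $\ell_\kappa(u)\le2\lambda$ and both slacks at $\Pi_\kappa u$ are at least $\lambda/(2R)$, and $\Theta_\kappa(u):=0$ otherwise. For any random point $u$ and any $\kappa_0\in(0,1/4]$, there is $\kappa\in[\kappa_0,2\kappa_0]$ with*

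$$\mathbb E\,\Theta_\kappa(u)\le CR\,\kappa_0^{-3/2}\lambda^{-1/2}.$$

*Proof.* Write $\ell=\ell_\kappa(u)$ and $v=z^+-z$. Then

$$\ell=\delta^++\big(\phi(z^+)-\phi(z)-\phi'(z)^Tv\big)+\tfrac12\|v\|^2,\tag{4.9}$$

which gives the first inequality in a). Let $g$ be the gradient of $\Lambda_u$ at $(t^+,z^+)$. Differentiating the optimality condition in $\kappa$ yields

$$\theta:=-\partial\ell/\partial\kappa=\langle g,(M^+)^{-1}g\rangle/(1-\kappa)\ge0 .$$

Since $\ell_0=\delta$, part a) follows.

By the Cauchy–Schwarz inequality and (4.3), $|\langle g,h^+(\xi)\rangle|\le\sqrt\theta\,\|\xi\|$. The gradient of $t-\phi(z)$ at $(t^+,z^+)$ differs from $g$ by at most $C\|v\|\le C\sqrt\ell$. The last two terms of (4.9) have $y$-gradient of norm at most $C\|v\|$. Therefore

$$\|(\nabla\delta)^+\|+\|\nabla\ell\|\le C(\sqrt\theta+\sqrt\ell).\tag{4.10}$$

We turn to the dual slack. The function $G(z,\cdot)$ is strongly convex and vanishes at $z^*-\zeta$, so

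$$G(z,z^*-\kappa\zeta)\le(1-\kappa)G(z,z^*)-\kappa\|\zeta\|^2/400\le\nu/w^+-\kappa\|\zeta\|^2/400 .$$

Since $(z^+,z^{*+})=(z+v,\ z^*-\kappa\zeta-v)$, (4.2) implies

$$\delta^++\delta^{*+}\ge\kappa\|\zeta\|^2/400-C\|\zeta\|\|v\|-C\|v\|^2 .$$

Solving for $\|\zeta\|$ and using a), we find

$$\|\zeta^+\|\le\|\zeta\|+C\|v\|\le C(\sqrt\ell+\sqrt{\delta^{*+}})/\kappa .$$

Also $\|\nabla\delta^*\|\le\|\nabla\delta\|+C\|\zeta\|$ at every point, by (4.2). Together with (4.10), these bounds give

$$\Theta_\kappa(u)\le\frac{CR}{\kappa\sqrt\lambda}\Big(1+\sqrt{\theta\,\mathbf 1_{\{\ell\le2\lambda\}}/\lambda}\Big).$$

Because $\ell$ is positive and nonincreasing in $\kappa$, we have $\int\theta\,\mathbf 1_{\{\ell\le2\lambda\}}\,d\kappa\le2\lambda$ for each $u$. So some $\kappa\in[\kappa_0,2\kappa_0]$ has $\mathbb E\,\theta\mathbf 1_{\{\ell\le2\lambda\}}\le2\lambda/\kappa_0$. Jensen's inequality completes the proof. ∎

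## 5. A cone with oscillations on several scales.

### 5.1. The construction.

Let $L$ be an integer exceeding a sufficiently large absolute constant. In this section $o(\cdot)$ refers to $L\to\infty$, uniformly in all other data. Take

$$R:=L^{L^2},\qquad n\ge R^{108},\qquad m:=\Big\lfloor\frac{n-2}{2L+2}\Big\rfloor\ge n/R^2 .$$

Partition $\{1,\dots,n-2\}$ into blocks $I_1,\dots,I_{2L+2}$ of size at least $m$. Let $d_j:=1/99$ for odd $j$ and $d_j:=99$ for even $j$. Define

$$a_j:=L^{-j},\qquad r_j:=\big(R^{L+24-j/2}/m\big)^{1/2},$$

$$\psi_j(\tau):=d_j\big(\tfrac12\tau^2-a_jr_j^2\cos(\tau/r_j)\big),\qquad\phi(z):=\sum_j\sum_{i\in I_j}\psi_j(z_i).$$

Our cone is $K(n,L):=K_\phi$. After a rescaling of the coordinates, $\phi''$ is everywhere within $1/L$ of the identity.

Besides the bounds on $\phi''$, we use only the following property.

**(W)** We have $\psi_j''=d_j(1+a_jg_j)$ with $|g_j|\le1.1$ and $|g_j'|\le C/r_j$. Every interval of length $700r_j$ contains a point where $g_j\ge0.9$ and a point where $g_j\le-0.9$. Moreover, $|\psi_j'(\tau)-d_j\tau|\le Cr_j$.

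The conjugate $\psi_j^*$ also satisfies (W), with $1/d_j$ in place of $d_j$. Indeed, its function $g_j$ has period $2\pi d_jr_j$, and at the point $\psi_j'(\tau)$ it equals $-\cos(\tau/r_j)/(1+a_j\cos(\tau/r_j))$.

For the rest of the section, $F$ is a barrier for $K(n,L)$ with $\nu\le R^L$. Put $q:=L^{-3L}$.

For $0\le k\le L+1$, a *$k$-map* is a map $y\mapsto u(y)$ obtained by applying to $(1,y)$ a fixed, possibly empty, sequence of primal and dual pushes whose parameters sum to at most $3q^{2(L-k)+3}$. Its $w$-component is a constant in $[1,2]$. By (4.8), the Jacobian of its $y$-component differs from $I$ by at most $C$ times the sum of the parameters.

Probabilities refer to $y$ uniformly distributed in a cube $Q=[0,N]^{n-2}$, where $N$ is sufficiently large in terms of $n$ and $L$.

**Lemma 5.1.** *Let $u(\cdot)$ be a $k$-map, and let $S$ consist of $m$ indices from a block with $d_j=1/99$. With probability at least $1-C/m$,*

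$$\frac1m\sum_{i\in S}\big(1-H_{ii}(u(y))\big)\le0.015 .$$

*Proof.* For $i\in S$ put $X_i(y):=z_i(u(y))-0.99y_i$.

By (4.2), $\|\zeta\|\le C\sqrt\nu$ when $w\ge1$, and likewise for the dual. So the $y$-component of $u(y)$, which equals $z+\phi'(z)+\zeta$, is within $C\sqrt\nu$ of $y$. By (W), $X$ is therefore bounded in terms of $n$ and $L$. Its Jacobian has norm at most $C$.

Average the identity

$$\partial_iX_i\,\partial_lX_l-\partial_lX_i\,\partial_iX_l=\partial_i(X_i\partial_lX_l)-\partial_l(X_i\partial_iX_l)$$

over $Q$. The right side contributes only boundary terms, which tend to zero uniformly as $N\to\infty$. Summing over $i,l\in S$ gives

$$\mathbb E\Big(\sum_{i\in S}\partial_iX_i\Big)^2\le\mathbb E\sum_{i,l\in S}(\partial_lX_i)^2+1\le Cm .$$

Since $\partial_iX_i=H_{ii}-0.99+O(q)$, Chebyshev's inequality gives the result. ∎

### 5.2. Passing to the next scale.

Put $\lambda_k:=R^{L-k}$. Say that *level $k$ is reached* if there is a $k$-map for which one of the two events

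$$\{\delta(u(y))\le\lambda_k\},\qquad\{\delta^*(u(y))\le\lambda_k\}$$

has probability at least $8^{-k}$.

**Lemma 5.2.** *Let $\Delta\le R$, and let $F$ satisfy the square-root estimate with constant $\omega:=R^{27}n^{-1/4}\le1$. If level $k\le L$ is reached, then so is level $k+1$.*

*Proof.* We apply two more pushes. The second moves $z$ very little, by Lemma 4.2. If no slack became small, Lemma 4.1 would force this displacement to reproduce the oscillation of $\phi'$ in many coordinates, making it too large.

Passing to $F_*$ preserves $\Gamma$ and replaces $H$ by $I-H$, so the conclusion of Lemma 4.1 is symmetric. We may therefore assume that the event in question concerns $\delta$. Choose $j\in\{2k+1,2k+2\}$ with $d_j=1/99$, which is possible on either side. Choose $S\subset I_j$ with $|S|=m$.

Write $\lambda=\lambda_k$, $\beta=8^{-k}$, $a=a_j$, $r=r_j$ and $T=1000r$. Then

$$mr^2\ge R^{23}\lambda,\qquad T\le R^{12}\sqrt{\lambda/m},\qquad\beta\ge R^{-1/2}.\tag{5.1}$$

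*Step 1: two pushes.* Let $\bar u:=\Pi_{\bar\kappa}u$ and $\hat u:=\Pi_\kappa\bar u$. Here $\bar\kappa$ and then $\kappa$ are given by Lemma 4.2 b), with $\kappa_0=q^{2(L-k)+2}$ and $\kappa_0=q^{2(L-k)+1}$ respectively. Bars and hats denote values at these two points.

Both $\bar u$ and $\hat u$ are $(k+1)$-maps, and the parameters of $\bar u$ sum to at most $3q\kappa$. The two values of $\kappa_0$, and also $\kappa a$, are at least $R^{-7}$. Hence $\Theta:=\Theta_{\bar\kappa}(u)+\Theta_\kappa(\bar u)$ satisfies

$$\mathbb E\,\Theta\le R^{12}/\sqrt\lambda .\tag{5.2}$$

Let $\Omega$ be the set of $y$ for which $\ell_{\bar\kappa}(u)\le2\lambda$ and the four slacks at $\bar u$ and $\hat u$ are at least $\lambda/(2R)$. Put $Y:=\hat z-\bar z$. On $\Omega$, Lemma 4.2 a) gives

$$\tfrac12\|Y\|^2\le\ell_\kappa(\bar u)\le\bar\delta\le\ell_{\bar\kappa}(u)\le2\lambda .\tag{5.3}$$

In particular, on $\Omega$ we have $\Theta\ge\bar\Gamma+\hat\Gamma+\|\nabla\ell_{\bar\kappa}(u)\|/\lambda$.

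*Step 2: good segments.* Suppose that level $k+1$ is not reached. Choose $i\in S$ uniformly and independently of $y$. Consider the segment $y+\tau e_i$, $0\le\tau\le T$, where $e_i$ is the $i$th unit vector. Call it *good* if:

1. at $y$, we have $\delta(u)\le\lambda$ and the four slacks at $\bar u,\hat u$ exceed $\lambda/R$;
2. at $y$, we have $\bar H_{ii}\ge0.9$ and $\hat H_{ii}\ge0.9$;
3. the segment lies in $Q$, and both $\Theta(y)$ and the mean of $\Theta$ over the segment are at most $R^{13}/\sqrt\lambda$.

Condition 1 has probability at least $\beta-4\beta/8=\beta/2$. By Lemma 5.1, outside a set of $y$ of probability $C/m$, condition 2 holds for at least 70% of the indices $i$. By (5.2) and Markov's inequality, condition 3 fails with probability at most $2/R+T/N$. So the segment is good with probability at least $\beta/4$.

On a good segment, (5.1) shows that $T\Theta(y)$ and $\int\Theta\,d\tau$ are at most

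$$R^{25}/\sqrt m\le R^{-27}\omega^2 .$$

While the segment stays in $\Omega$, the quantity $\ell_{\bar\kappa}(u)/\lambda$ and the logarithms of the four slacks change at rate at most $2\Theta$. By condition 1 and continuity, the whole segment lies in $\Omega$.

Lemma 4.1 now applies to the images of the segment under $\bar u$ and $\hat u$, with $\varepsilon=R^{-27}$. It gives

$$\frac1T\int_0^T\big(\|\bar H(\tau)-\bar H(0)\|+\|\hat H(\tau)-\hat H(0)\|\big)\,d\tau\le R^{-8}=o(\kappa a).\tag{5.4}$$

*Step 3: $Y_i$ oscillates on a good segment.* The $y$-component of $\bar u$ has velocity $e_i+O(q\kappa)$, and $q=o(a)$. By (4.8),

$$\frac{dY_i}{d\tau}=(1-\kappa)\hat H_{ii}-\bar H_{ii}+\kappa\big(\hat H(I+\phi''(\bar z))\bar H\big)_{ii}+o(\kappa a).$$

By (5.4) we may freeze $\bar H$ and $\hat H$ at $\tau=0$. The resulting error has mean absolute value $o(\kappa a)$.

Put $\pi_l:=\hat H_{li}(0)\bar H_{li}(0)$. From $H^2\preceq H$ we have $\sum_{l\ne i}H_{li}^2\le H_{ii}(1-H_{ii})$. So condition 2 gives

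$$\pi_i\ge0.81,\qquad\sum_{l\ne i}|\pi_l|\le0.09 .$$

The diagonal entries of $\phi''(\bar z)$ outside block $j$ vary by $o(a)$ along the segment. For later blocks the variation is $O(a/L)$. For earlier blocks it is $O(T/r_{j-1})=O(R^{-1/4})$. Thus, for some number $B$ independent of $\tau$,

$$\frac{dY_i}{d\tau}=B+\frac{\kappa a}{99}\sum_{l\in I_j}\pi_l\,g_j(\bar z_l(\tau))+\mathrm{err}(\tau),\qquad\frac1T\int_0^T|\mathrm{err}|=o(\kappa a).\tag{5.5}$$

The coordinate $\bar z_i$ has speed at most $2$. By (5.4), it increases by at least $0.8T=800r$ along the segment. By (W), there are intervals $J_+,J_-\subset[0,T]$, of the same length $r/C$, on which $g_j(\bar z_i)\ge1/2$ and $g_j(\bar z_i)\le-1/2$ respectively.

The sum in (5.5) is then at least $0.405-0.099>0.3$ on $J_+$, and less than $-0.3$ on $J_-$. So the increments of $Y_i$ over $J_+$ and $J_-$ differ by at least $\kappa ar/C$. It follows that $\max|Y_i|\ge\kappa ar/C$. As $|dY_i/d\tau|\le4$, we obtain

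$$\frac1T\int_0^TY_i^2\,d\tau\ge(\kappa a)^3r^2/C .$$

*Step 4: summation.* Good segments lie in $Q\cap\Omega$. Averaging over $(y,i)$ and using (5.3), we find

$$\frac\beta4\cdot\frac{(\kappa a)^3r^2}{C}\le\frac1m\,\mathbb E\big(\|Y\|^2\mathbf 1_\Omega\big)\le\frac{4\lambda}m .$$

But $\beta(\kappa a)^3\ge R^{-22}$ and $mr^2\ge R^{23}\lambda$. Hence $R\le C$, which is false for large $L$. ∎

## 6. Bounds on the predictor step.

**Theorem 6.1.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $R=L^{L^2}$, $n\ge R^{108}$ and $0<\Delta\le R$. For every barrier for $K(n,L)$ with parameter $\nu\le R^L$, there are a strictly feasible pair* (P), (D) *over this cone and a point of its central path at which*

$$\bar\alpha<R^{27}\,n^{-1/4}\sqrt{\bar\alpha^*}.$$

*Proof.* Suppose not. Then Lemma 5.2 applies. By (4.2), $\delta(1,y)\le\nu\le\lambda_0$ for all $y$, so level $0$ is reached with no pushes. Hence level $L+1$ is reached. This produces a point with $w\le2$ at which one slack is at most $1/R$, contradicting (4.2). ∎

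**Corollary 6.2.** *Fix $\Delta>0$, and for large $n$ let $K_n:=K(n,\lfloor(\ln n)^{2/5}\rfloor)$.*

*a) For every barrier for $K_n$ with $\nu\le\exp((\ln n)^{6/5})$, some central pair of some problem has*

$$\bar\alpha\le n^{-1/4+o(1)}\sqrt{\bar\alpha^*},\qquad\bar\alpha^*\ge n^{1/2-o(1)},\qquad\bar\alpha\le n^{-1/2+o(1)}\,\bar\alpha^* .$$

*The $o(1)$ terms tend to zero as $n\to\infty$ and do not depend on the barrier.*

*b) Every $n$-dimensional cone has a barrier with $\nu\le n$ for which, at all central pairs,*

$$\bar\alpha\ge c_\Delta n^{-1/4}\sqrt{\bar\alpha^*},\qquad\bar\alpha\ge c_\Delta n^{-1/2}\,\bar\alpha^* .$$

*Proof.* For this choice of $L$ we have $R=n^{o(1)}$, and $\ln(R^L)=L^3\ln L\ge(\ln n)^{6/5}$ for large $n$. Theorem 6.1 gives the first inequality of a). The second follows because $\bar\alpha\ge c_\Delta$, and the third follows from the first two.

Every $n$-dimensional cone has a barrier with $\nu\le n$ [Hi14]. So b) follows from Proposition 3.2 a). ∎

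Thus the first estimate in (1.1) fails on $K_n$ for all barriers of polynomial parameter. The second fails for all barriers with $\nu\le n^{2-\epsilon}$, for any fixed $\epsilon>0$. For barriers with $\nu=O(n)$, part a) gives $\bar\alpha\le n^{o(1)}$. The predictor then barely leaves the unit ball of the local norm, although both the primal and the dual point could move a distance $n^{1/2-o(1)}$ in either direction.

We close with the limits of the result. The constants have not been optimized, and the dimensions required are very large. The theorem exhibits one short step, and gives no lower bound on the number of iterations. Finally, the cone has finitely many scales of oscillation, which is why the parameter must be bounded. We do not know whether the same exponents hold when no bound is placed on $\nu$.
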